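# Sharp Memory Thresholds for Recursive Estimation of Time-Varying Sparse Signals

Claude

*Autonomous unpublished manuscript*

**Abstract.** How much must a recursive estimator remember in order to follow a sparse signal that keeps changing? We determine the exact exponent in a basic model. The signal is a binary vector of length $K$ with $s=K^{\theta+o(1)}$ active elements, $0<\theta<1$. At each time instance one active element moves to a random position, and a fixed number $N$ of measurements is taken with white Gaussian regressors and noise variance $\sigma^2=K^{-b+o(1)}$, $b\ge0$. Suppose that $E^\star=\sigma^2(Ks)^{2/N}$ lies polynomially between $1$ and $s$. Up to factors $K^{o(1)}$, we prove that: i) the smallest attainable squared error is $E^\star$; ii) an estimator that knows the initial signal attains it with $KE^\star$ bits of memory, while with polynomially fewer bits every estimator soon becomes no better than the zero vector; and iii) without the initial signal the same transition occurs at $Ks$ bits. The positive results and iii) concern polynomially long horizons. The lower bounds are unconditional and allow unlimited computation. The matching estimator uses exhaustive search, so it is optimal in memory but not fast.

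## I. Introduction

Sparse signals often have to be estimated while they change. In a cognitive radio network, a few of many channels are occupied, the occupants move, and the sensors deliver only a few measurements between two moves. A recursive estimator condenses the past into a state, updates the state when new measurements arrive, and then discards them.

Existing recursions differ greatly in the size of this state. Sparse least-mean-square (LMS) filters [3] and message-passing filters [4] keep $O(K)$ numbers. Kalman filtered compressed sensing [5] adds a covariance matrix on the estimated support. The recursive LASSO methods of Angelosante, Bazerque and Giannakis [2] and of Yang, Zhang, Pesavento and Palomar [1] keep a $K\times K$ Gram matrix. A survey is given in [6].

Yang et al. prove that one parallel update per instance is strongly consistent when the signal is constant. For time-varying signals they introduce a forgetting factor, note that their analysis no longer applies, and rely on simulations. This leaves a question that precedes any choice of update rule or stepsize: what size of state does tracking require?

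The memory lower bounds known to us concern a fixed parameter. Steinhardt and Duchi [7] treat sparse regression with memory below the dimension. Building on Raz [8], Sharan, Sidford and Valiant [9] show that subquadratic memory slows down Gaussian regression. The recent preprint [10] proves that $\Omega(K\log(1/\epsilon))$ noiseless samples are then needed for accuracy $\epsilon$. Tradeoffs for planted structures appear in [11], [12]. In these regression problems, additional samples make up for a small memory. In tracking, old samples become obsolete, and we show that the loss is then permanent.

For the model of Section II, the contributions are as follows.

1) We find the memory needed to *hold* a signal whose initial value is known. Up to $K^{o(1)}$, it is $\sigma^2K(Ks)^{2/N}$ bits. Its exponent can be any number in $(1,2)$. Below the threshold the relative error tends to one, and above it the relative error is polynomially small.

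2) We find the memory needed to *acquire* an unknown signal within polynomially many instances. It is $Ks$ bits, up to $K^{o(1)}$, which is polynomially larger.

3) We show that the error reached at these thresholds has the best exponent possible with unlimited memory.

Several ideas in the proofs come from earlier work. The upper bound uses the error-event argument for tree codes [14]. High moments and stopping at the first unusually informative state are used in [8], [9], and the reduction to blocks of samples is used in [11]. Lemma 5 is a dynamic relative of the all-or-nothing phenomenon in static sparse regression [13], and its proof is an area argument in the spirit of [15]. Lemma 7 uses Maurey's sampling method [16]. The main new step shows that a small state can learn quickly only if it has already located many of the recent changes, and that this process can never get started.

Section II gives the model. Section III presents the estimator and the two theorems. Section IV discusses implementation and consequences, Section V gives numerical examples, and Section VI concludes. The proofs are in the appendices.

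*Notation:* $\|\cdot\|$ is the Euclidean norm and logarithms are natural. $\mathsf H$ and $\mathsf I$ denote entropy and mutual information. Limits are taken as $K\to\infty$, and inequalities are asserted for large $K$. A probability is *negligible* if it is smaller than every power of $1/K$.

## II. System Model and Problem Formulation

The signal $\mathbf x^{(t)}\in\{0,1\}^K$ is the indicator of a set $S_t$ of $s$ channels. A *path* is a sequence of such sets in which each arises from the previous one by a *swap*: one active channel departs and one inactive channel arrives. There are $B=s(K-s)$ possible swaps at each instance. The measurements are

$$y_i^{(t)}=(\mathbf g_i^{(t)})^T\mathbf x^{(t)}+v_i^{(t)},\qquad i=1,\dots,N,\quad t=1,2,\dots\tag{1}$$

We use the following assumptions.

- **(A1)** The regressors $\mathbf g_i^{(t)}\sim\mathcal N(\mathbf 0,\mathbf I_K)$ and the noises $v_i^{(t)}\sim\mathcal N(0,\sigma^2)$ are independent of each other and of the signal.
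- **(A2)** $S_0$ is uniform, and each swap is uniform given the past.
- **(A3)** $N$ is fixed, $s=K^{\theta+o(1)}$ with $0<\theta<1$, and $\sigma^2=K^{-b+o(1)}$ with $b\ge0$. Moreover,

$$0<\gamma^\star<\theta,\qquad\text{where }\ \gamma^\star\triangleq\frac{2(1+\theta)}N-b.$$

For a constant noise level, the last condition reads $N>2(1+\theta)/\theta$. We put

$$E^\star\triangleq\sigma^2(Ks)^{2/N}=K^{\gamma^\star+o(1)}.$$

A *tracker with $M$ bits* has a state $W^{(t)}$ that takes at most $2^M$ values and evolves as

$$W^{(t)}=F_t\Big(W^{(t-1)},\{\mathbf g_i^{(t)},y_i^{(t)}\}_{i=1}^N\Big).$$

Its estimate $\hat{\mathbf x}^{(t)}\in\mathbb R^K$ is a function of $t$ and $W^{(t)}$. All maps are arbitrary measurable functions and may use a random seed independent of the signal and the data. Past regressors cannot be read again.

The tracker has a *warm start* if it is told $S_0$, and a *cold start* otherwise. Its error is

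$$\mathcal E^{(t)}\triangleq\|\hat{\mathbf x}^{(t)}-\mathbf x^{(t)}\|^2 .$$

The zero estimate has error exactly $s$.

## III. The Windowed Tracker and Its Optimality

For $r\ge1$ and $0<\beta\le1$, define

$$\ell(r)=\lceil r\log^2K\rceil,\qquad \rho(\beta)=1+4\sigma^2(eB^\beta)^{2/N}\log^2K,\qquad R(\beta)=\rho(\beta)+4\ell(\rho(\beta)).\tag{2}$$

Let $R=R(1)=O(E^\star\log^4K)$ and $D=\ell(2R)=O(E^\star\log^6K)$. The tracker works on consecutive windows of $D$ instances.

**Step 1 (Storage):** The samples of the current window are stored. Each number is clipped to $[-K,K]$ and rounded to a multiple of $\sigma/K$. Meanwhile, the estimate from the end of the previous window is reported.

**Step 2 (Search):** At the end of the window, the tracker looks for a path that starts within squared distance $R$ of the previous estimate and leaves every stored residual at most $\frac32\sigma\log K$ in magnitude. The freedom in the starting point prevents errors from accumulating.

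**Step 3 (Reset):** The endpoint of this path becomes the estimate, and the samples are erased. If no such path exists, the old estimate is kept.

> **Algorithm 1: The Windowed Tracker**
>
> **Warm start:** Set $\hat{\mathbf x}^{(0)}=\mathbf x^{(0)}$.
>
> **Cold start:** Use a first window of length $\ell(2s)$, with no restriction on the starting point.
>
> **In each window:** Perform Steps 1–3.

**Theorem 1 (Achievability).** *Suppose (A1) and (A3) hold. Fix $\alpha>0$ and any path. Except with negligible probability, Algorithm 1 has the following properties.*

*(a) With a warm start, it uses $O(KE^\star\log^7K)$ bits, and $\mathcal E^{(t)}=O(E^\star\log^6K)$ for all $t\le K^\alpha$.*

*(b) With a cold start, it uses $O(Ks\log^3K)$ bits, and the same error bound holds for $\ell(2s)\le t\le K^\alpha$.*

*Proof:* See Appendix A. ∎

The main result is that none of the three exponents in Theorem 1 can be improved.

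**Theorem 2 (Converse).** *Suppose (A1)–(A3) hold. Fix $\zeta\in(0,1)$, $\alpha>0$ and $\gamma$. The following limits are uniform over trackers.*

*(a) (Holding) There is $C_\zeta<\infty$ such that, if $\gamma<\gamma^\star$, every warm-started tracker with $M\le K^{1+\gamma}$ bits satisfies*

$$\sup_{t\ge C_\zeta s}\ \mathbb P\big[\mathcal E^{(t)}\le(1-\zeta)s\big]\to0 .$$

*(b) (Acquisition) If $\gamma<\theta$, every cold-started tracker with $M\le K^{1+\gamma}$ bits satisfies*

$$\sup_{t\le K^\alpha}\ \mathbb P\big[\mathcal E^{(t)}\le(1-\zeta)s\big]\to0 .$$

*(c) (Accuracy) If $\gamma<\gamma^\star$, every warm-started causal estimator, even with unlimited memory, satisfies*

$$\sup_{t\ge s}\ \mathbb P\big[\mathcal E^{(t)}\le K^\gamma\big]\to0 .$$

*Proof:* See Appendix B. ∎

Three comments help to interpret the theorems.

i) They give the following phase diagram for the best error with $M=K^{1+\gamma}$ bits, at instances $\ell(2s)\le t\le K^\alpha$.

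| Memory | Warm start | Cold start |
|---|---|---|
| $\gamma<\gamma^\star$ | $(1-o(1))s$ | $(1-o(1))s$ |
| $\gamma^\star<\gamma<\theta$ | $K^{\gamma^\star+o(1)}$ | $(1-o(1))s$ |
| $\gamma>\theta$ | $K^{\gamma^\star+o(1)}$ | $K^{\gamma^\star+o(1)}$ |

At the level of exponents there is no gradual exchange of memory for accuracy. In the middle row, the initial condition decides the outcome over every polynomial horizon.

ii) The holding threshold is the dimension times the optimal error. Informally, the last $n$ swaps carry $n\log(Ks)$ nats, while their measurements can reveal about $\frac{Nn}2\log(n/\sigma^2)$ nats. The two balance at $n=E^\star$. A sample must therefore wait about $E^\star$ instances before it can be interpreted, and it occupies about $K$ numbers while it waits. Theorem 2(a) shows that no encoding avoids this cost.

iii) Theorem 1 holds for every path, while Theorem 2 holds already for a random path. The same thresholds are therefore valid in the minimax sense.

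## IV. Implementation and Consequences

### A. Complexity

Step 2 can enumerate the candidate paths one at a time, so its work space fits within the stated memory. Its running time is exponential in the window length, up to a logarithmic factor in the exponent. We do not prove that the thresholds can be reached in polynomial time.

The regime is demanding for standard methods. Most of the support is renewed within $O(s)$ measurements, whereas the LASSO needs on the order of $s\log K$ measurements to recover a support that does not move [17].

### B. Consequences for existing recursions

Assume that each stored number occupies $K^{o(1)}$ bits.

1) Recursions that keep $O(K)$ numbers lie below both thresholds. Under (A1)–(A3), no choice of stepsize, shrinkage rule or prior makes them better than the zero estimate to first order.

2) Recursions that also keep a covariance matrix on $O(s)$ channels use $O(K+s^2)$ numbers. They cannot acquire the signal. If $2\theta<1+\gamma^\star$, they cannot hold it either.

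3) Recursions that keep $O(K)$ numbers and reuse the most recent samples must retain $K^{\gamma^\star-o(1)}$ samples to hold the signal.

4) The Gram matrix of [1], [2] exceeds both thresholds by a polynomial factor. Theorem 2 does not rule out those algorithms, but Theorem 1 shows that a quadratic state is unnecessary here.

### C. Networks without a fusion center

The joint state of all sensors, including messages in transit, is the state of a tracker. Theorem 2 therefore bounds the total memory of the network, however much signaling takes place within an instance.

## V. Numerical Examples

The table evaluates the formulas up to factors $K^{o(1)}$. It does not report simulations.

| $s$ | $\sigma^2$ | $N$ | Optimal error | Bits to hold | Bits to acquire |
|---|---|---|---|---|---|
| $K^{0.5}$ | $1$ | $12$ | $K^{0.25}$ | $K^{1.25}$ | $K^{1.5}$ |
| $K^{0.5}$ | $1$ | $30$ | $K^{0.1}$ | $K^{1.1}$ | $K^{1.5}$ |
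| $K^{0.8}$ | $1$ | $6$ | $K^{0.6}$ | $K^{1.6}$ | $K^{1.8}$ |
| $K^{0.8}$ | $K^{-0.4}$ | $6$ | $K^{0.2}$ | $K^{1.2}$ | $K^{1.8}$ |

More sensors or less noise reduce the memory needed to hold the signal. Within (A3), neither changes the exponent needed to acquire it.

## VI. Concluding Remarks

For a randomly moving binary sparse signal under Gaussian measurements, we have determined the exponents of the optimal tracking error and of the memory needed to hold and to acquire the signal. Both memory exponents lie strictly between those of LMS and of recursive least squares, and crossing either one changes the error from trivial to optimal. Open problems include polynomial-time trackers at these thresholds, continuous amplitudes, and correlated regressors.

## Appendix A: Proof of Theorem 1

For a candidate path $\mathbf x'$, write $d_\tau=\|\mathbf x'^{(\tau)}-\mathbf x^{(\tau)}\|^2$. This is a Hamming distance, and it changes by at most $4$ per instance. Call the candidate *consistent* if all its residuals $y_i^{(\tau)}-(\mathbf g_i^{(\tau)})^T\mathbf x'^{(\tau)}$ are at most $2\sigma\log K$ in magnitude.

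The next lemma allows some swaps to be known, which is needed in Appendix B.

**Lemma 3.** *Fix the true path on $\{0,\dots,L\}$, $L\le K^2$, and let $r\ge1$. Let $U$ be a set of instances with $|U\cap I|\le\beta|I|+O(1)$ for every interval $I$. Call a candidate admissible if it makes the true swap at every instance outside $U$. Except with negligible probability, every admissible consistent candidate with $d_0\le r$ satisfies $d_\tau\le R(\beta)$ for $\ell(r)\le\tau\le L$.*

*Proof:* Write $\rho=\rho(\beta)$. The residuals of a fixed candidate are independent, with law $\mathcal N(0,d_\tau+\sigma^2)$. If $d_\tau\ge\rho$, it passes the $N$ tests at instance $\tau$ with probability at most

$$(2\sigma\log K/\sqrt\rho)^N\le(eB^\beta)^{-1}.$$

Fix an instance $t'$ and a radius $r'\ge1$, and put $\ell=\ell(r')$. At most $(K+1)^{r'}B^{\beta\ell+O(1)}$ admissible segments on $[t',t'+\ell]$ have $d_{t'}\le r'$. The probability that one of them is consistent and has $d_\tau\ge\rho$ throughout $(t',t'+\ell]$ is at most $(K+1)^{r'}B^{O(1)}e^{-\ell}$. This is negligible.

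Exclude these events for $(t',r')=(0,r)$, and for $r'=\rho$ with every $t'$. The first exclusion gives an instance no later than $\ell(r)$ at which $d<\rho$. For $\tau\ge\ell(r)$, let $t'\le\tau$ be the last such instance. The second exclusion gives $\tau-t'<\ell(\rho)$. Hence $d_\tau\le\rho+4\ell(\rho)$. ∎

Except with negligible probability, no number is clipped and all noises are at most $\sigma\log K$ in magnitude over the horizon. Rounding changes a residual by at most $(s+1)\sigma/K\le\sigma$. Thus the true path passes the test of Step 2, and every path that passes is consistent.

Apply Lemma 3 in every window, with $U$ the whole window, $\beta=1$ and $r=2R$. Suppose the estimate is within $R$ of the signal at the start of a window. Then the true path is feasible, so Step 2 finds a path. This path has $d_0\le2R$, and so its endpoint is within $R$ of the signal. By induction this holds at all window ends. In between, the error is at most $R+2D$.

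Each stored number takes $O(\log K)$ bits, so the memory is $O(KD\log K)$. This proves (a). For (b), use $r=2s$ in the first window, which covers every starting point. ∎

## Appendix B: Proof of Theorem 2

Part 1 collects elementary facts. Part 2 shows that a short window does not locate the arrivals, even with unlimited memory. Part 3 shows that a small state learns slowly unless it locates them. Parts 4–6 deduce (a)–(c).

### Part 1) Preliminaries

We condition on the random seed, so the tracker is deterministic. In (a) and (c), to study instance $t$ we choose a length $T\le t$ and condition on everything up to instance $t-T$. By the Markov property, what remains is a warm-started tracker with the same memory, observed at instance $T$. Thus $S_0$ is fixed except in Part 5.

Let $Z_\tau$ be the swap at instance $\tau$. Given the past, an arrival lies in a fixed set $H$ with probability at most $|H|/(K-s)$. Hence, for $|H|\le K^{1-\epsilon}$,

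$$\mathbb P[\text{at least }k\text{ of the first }t\text{ arrivals lie in }H]\le2^t(2K^{-\epsilon})^k.\tag{3}$$

Let $\Delta_\tau=|S_\tau\setminus S_0|$ and $\kappa=1/s+1/(K-s)$. Then $\mathbb E[\Delta_{\tau+1}\mid\text{past}]=(1-\kappa)\Delta_\tau+1$. So $\mathbb E\Delta_\tau=(1-(1-\kappa)^\tau)/\kappa$, and $\Delta_\tau-\mathbb E\Delta_\tau$ is a sum of martingale differences bounded by $2$, with weights in $[0,1]$. By Azuma's inequality, except with negligible probability,

$$\Delta_\tau\ge\frac{\tau}{1+\kappa\tau}-\sqrt\tau\log K,\qquad s-\Delta_\tau\le s\Big(\frac sK+e^{-\tau/s}\Big)+\sqrt\tau\log K.\tag{4}$$

**Lemma 4.** *Every estimate $\hat{\mathbf x}$ determines a set $H$ with $|H|\le17s/\zeta^2$ such that, for all $S$ of size $s$, $\|\hat{\mathbf x}-\mathbf 1_S\|^2\le(1-\zeta)s$ implies $|S\cap H|\ge\zeta s/2$.*

*Proof:* Take $H=\{k:\hat x_k\ge\zeta/4\}$, or the empty set if this is too large. An error of at most $s$ forces this level set to have at most $s+16s/\zeta^2$ elements. If also $|S\cap H|<\zeta s/2$, the error exceeds $(1-\zeta/4)^2(1-\zeta/2)s\ge(1-\zeta)s$. ∎

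### Part 2) A short window does not locate the arrivals

Fix $0<\gamma_1<\gamma^\star$ and $n=\lfloor K^{\gamma_1}\rfloor$. Let $Z=(Z_1,\dots,Z_n)$, and let $\mathcal D$ be all regressors and measurements of these instances.

**Lemma 5.** *There is a fixed integer $p$ such that $\mathsf I(Z_J;\mathcal D)=o(n\log K)$ for every residue class $J\subset\{1,\dots,n\}$ modulo $p$.*

*Proof:* The variables $y_i^{(\tau)}-(\mathbf g_i^{(\tau)})^T\mathbf x^{(0)}$ have variance at most $2n+\sigma^2$. The Gaussian entropy bound gives

$$\mathsf I(Z;\mathcal D)\le\frac{Nn}2\log\Big(1+\frac{2n}{\sigma^2}\Big)=(\beta_1+o(1))\,n\log B,\qquad\beta_1\triangleq\frac{N(\gamma_1+b)}{2(1+\theta)}<1.\tag{5}$$

Choose $p$ with $1/p<1-\beta_1$, and fix $0<\beta<\beta_1$. Thinning the complement of $J$ evenly gives a set $U$, disjoint from $J$, with $|U\cap I|=\beta|I|+O(1)$ for all intervals $I\subset\{1,\dots,n\}$. Put $\mathcal G=(\mathcal D,Z_{U^c})$. We claim that

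$$\mathsf H(Z\mid\mathcal G)=o(n\log K).\tag{6}$$

The claim implies the lemma as follows. A departure lies in $S_0$ with probability at least $1-n/s$, so $\mathsf H(Z_\tau)\le(1+o(1))\log B$. Since $\mathsf H(Z)=n\log B$, we get $\mathsf H(Z\mid Z_{U^c})\ge(\beta-o(1))n\log B$. Therefore

$$\mathsf I(Z_J;\mathcal D)\le\mathsf I(Z_{U^c};\mathcal D)=\mathsf I(Z;\mathcal D)-\mathsf H(Z\mid Z_{U^c})+\mathsf H(Z\mid\mathcal G)\le(\beta_1-\beta+o(1))\,n\log B,$$

and $\beta$ can be taken arbitrarily close to $\beta_1$.

To prove (6), let $Z'$ be a conditionally independent copy of $Z$ given $\mathcal G$. Let $\mathbf x'$ be its path and $d_\tau$ its distance from the true path. The pairs $(Z',\mathcal G)$ and $(Z,\mathcal G)$ have the same law, and

$$\mathsf H(Z\mid\mathcal G)=\mathsf H(Z'\mid\mathcal G,Z)\le\mathsf H(Z'\mid Z).$$

The path $\mathbf x'$ is admissible, and it is consistent except with negligible probability. Since $\beta<\beta_1$, (2) gives $R(\beta)=o(n)$. Lemma 3 then yields $\mathbb Ed_n=o(n)$.

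Put $\Sigma=\sum_{\tau\le n}\mathbb E\log(1+d_\tau)$. We bound $\mathsf H(Z'\mid Z)$ from both sides in terms of $\Sigma$.

*Upper bound.* Each path makes $2n$ changes of channel status. Call a channel *regular* if it changes exactly once in each path. A change of $\mathbf x'$ on any other channel is of one of two kinds:

- The channel changes more than once in one of the paths. The expected number of these changes is $O(n^2/s)$, because both paths have the law (A2).
- The channel changes once in $\mathbf x'$ and never in $\mathbf x$. There are at most $d_n$ of these changes.

So the expected number of irregular changes of $\mathbf x'$ is $o(n)$.

Given $Z$, describe $Z'$ as follows. First label each change of each path as irregular, simultaneous, late or early. The last three labels say when $\mathbf x'$ changes that regular channel relative to $\mathbf x$. The labels cost $O(n)$ nats. Each irregular change of $\mathbf x'$ is named with $\log K$ nats, and simultaneous changes are copied from $Z$.

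Late changes are described forward in time. One at instance $\tau$ concerns a late channel that $\mathbf x$ has changed before $\tau$ and $\mathbf x'$ has not. This set is known from the description so far and has at most $d_{\tau-1}$ elements.

Early changes are described backward in time. One at instance $\tau$ concerns an early channel that $\mathbf x$ changes after $\tau$ and $\mathbf x'$ does not. This set is also known and has at most $d_\tau$ elements.

There are two changes per instance, and $d_{\tau-1}\le d_\tau+4$. Hence

$$\mathsf H(Z'\mid Z)\le2\Sigma+o(n\log K).\tag{7}$$

*Lower bound.* Let $\mathbf G$ denote all regressors, and set

$$\psi=-\frac1{2\sigma^2}\sum_{\tau,i}\big((\mathbf g_i^{(\tau)})^T(\mathbf x^{(\tau)}-\mathbf x'^{(\tau)})\big)^2 .$$

Each inner product is the difference of two residuals, each with law $\mathcal N(0,\sigma^2)$. So $\mathbb E\psi\ge-2Nn$. For fixed paths and fresh Gaussian regressors, $e^\psi$ has mean $\prod_\tau(1+d_\tau/\sigma^2)^{-N/2}$. Since $\mathbf G$ is independent of $Z$, the Donsker–Varadhan inequality gives

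$$\mathsf H(Z'\mid Z)\ge\mathsf I(Z';\mathbf G\mid Z)\ge\frac N2\sum_\tau\mathbb E\log\Big(1+\frac{d_\tau}{\sigma^2}\Big)-2Nn.$$

For $1\le d\le4n$ we have $\log K\ge(\log d)/\gamma^\star$, and so

$$\frac N2\log\frac d{\sigma^2}\ge\frac N2\Big(1+\frac b{\gamma^\star}\Big)\log d-o(\log K)=\frac{1+\theta}{\gamma^\star}\log d-o(\log K).$$

It follows that

$$\mathsf H(Z'\mid Z)\ge\frac{1+\theta}{\gamma^\star}\,\Sigma-o(n\log K).\tag{8}$$

By (A3), $(1+\theta)/\gamma^\star>2$. Comparing (7) and (8) gives $\Sigma=o(n\log K)$, and then (7) gives (6). ∎

**Corollary 6.** *Fix $\epsilon>0$ and let $k=\Omega(n)$. Let $\mathcal H$ be a family determined by $\mathcal D$, consisting of at most $K^{\epsilon k/(2p)}$ sets of size at most $K^{1-\epsilon}$. The probability that some $H\in\mathcal H$ contains at least $k$ of the first $n$ arrivals tends to zero.*

*Proof:* Some class $J$ would contribute at least $k/p$ of these arrivals. If $Z_J$ and $\mathcal D$ were independent, then by (3) this event would have probability

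$$P_\otimes\le K^{\epsilon k/(2p)}\,2^n(2K^{-\epsilon})^{k/p}=K^{-\Omega(n)}.$$

By data processing, its true probability is at most $(\mathsf I(Z_J;\mathcal D)+\log2)/\log(1/P_\otimes)=o(1)$. Sum over the $p$ classes. ∎

### Part 3) Fast learning requires locating the arrivals

We first show that sparse vectors close to a subspace have many coordinates in one of a few small sets.

**Lemma 7.** *Fix $C'\ge1$ and let $u\ge\log K$. For every orthogonal projection $\mathbf P$ on $\mathbb R^K$ of rank at most $q$, there are $e^{O(u)}$ sets, each of size $O(q\log K+u)$, with the following property. If $u\le|S|\le C'u$ and $\|\mathbf P\mathbf 1_S\|^2\ge|S|/4$, then one of the sets contains at least $|S|/1024$ elements of $S$.*

*Proof:* The first set is $H_0=\{j:P_{jj}>1/\log K\}$, which has at most $q\log K$ elements. Let $k=\lceil4096C'u/\log K\rceil$. For every $k$-tuple of channels, also take the positions of the $\lceil1024C'u\rceil$ largest entries of $\mathbf P(\mathbf e_{j_1}+\dots+\mathbf e_{j_k})$. This gives at most $1+K^k=e^{O(u)}$ sets.

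Write $m=|S|$ and suppose $|S\cap H_0|<m/64$, since otherwise $H_0$ suffices. Let $\mathbf h$ be the indicator of $S\setminus H_0$. Then $\|\mathbf P\mathbf h\|\ge\sqrt m/2-\sqrt m/8$, so $\mathbf h^T\mathbf P\mathbf h\ge9m/64$.

Draw $j_1,\dots,j_k$ independently and uniformly from $S\setminus H_0$, and put

$$\mathbf a=\frac{|S\setminus H_0|}k\,\mathbf P\sum_l\mathbf e_{j_l}.$$

Its mean is $\mathbf P\mathbf h$, and $\mathbb E\|\mathbf a-\mathbf P\mathbf h\|^2\le m^2/(k\log K)\le m/4096$. So some tuple gives $\mathbf h^T\mathbf a\ge m/8$ and $\|\mathbf a\|\le2\sqrt m$.

At most $1024m$ entries of $\mathbf a$ are at least $1/16$, so they all belong to the set of this tuple. If $m'$ of them lie in $S\setminus H_0$, then $m/8\le m/16+2\sqrt{m'm}$. Hence $m'\ge m/1024$. ∎

Now consider a block of $m\le K$ instances, a fixed reference set $S_{\rm ref}$, and a scale $u$ with $\log K\le u\le K^{1-2\epsilon}$. Here $0<\epsilon\le1/3$ is fixed. Put

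$$Y=\sqrt u\log K,\qquad A=N(1+b).$$

We use the following terms.

- The *innovation* of a sample is $y-\mathbf g^T\mathbf 1_{S_{\rm ref}}$.
- $\mathcal T$ is the event that all innovations in the block lie in $[-Y,Y]$.
- $\mathbb P_z$ is the law of the block's data when the path segment is $z=(S_\tau)$.
- $\mathbb P_0$ is the law with the same regressors and with independent innovations uniform on $[-Y,Y]$. It does not depend on $z$.
- A segment is *typical* if $u\le|S_\tau\setminus S_{\rm ref}|\le C'u$ throughout the block, where $C'$ is fixed.
- A set $H$ *captures* a segment if $|H\cap(S_\tau\setminus S_{\rm ref})|\ge u/1024$ for some $\tau$ in the block.

For a function $W$ of the block's data, put

$$f(z,w)=\frac{\mathbb P_z[W=w,\ \mathcal T]}{\mathbb P_0[W=w]},\qquad\text{with }0/0=0.$$

**Lemma 8.** *Always $f(z,w)\le K^{Am}$. Suppose that $W$ takes at most $2^M$ values, with $M\le mK^{1-2\epsilon}$. Then some values can be declared rare so that the following hold.*

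*(i) $\mathbb P_z[W\text{ is rare},\ \mathcal T]\le K^{-m}$ for every $z$.*

*(ii) For each other value $w$ there is a family $\mathcal H(w)$ of at most $K^{Am}e^{O(u)}$ sets, each of size at most $K^{1-\epsilon}$, such that every typical $z$ with $f(z,w)>(\log K)^{2Nm}$ is captured by a member of $\mathcal H(w)$.*

*Proof:* Let $\mathbf h_\tau=\mathbf 1_{S_\tau}-\mathbf 1_{S_{\rm ref}}$, and let $\varphi$ be the density of $\mathcal N(0,\sigma^2)$. On $\mathcal T$, the density of $\mathbb P_z$ with respect to $\mathbb P_0$ is

$$L_z=\prod_{\tau,i}2Y\varphi\big(\tilde y_i^{(\tau)}-(\mathbf g_i^{(\tau)})^T\mathbf h_\tau\big)\le(Y/\sigma)^{Nm}\le K^{Am},$$

where $\tilde y$ denotes the innovations. This proves the first assertion.

Let $q=\lceil M/m+(A+1)\log K\rceil$, and call $w$ rare if $\mathbb P_0[W=w]<e^{-qm}$. The probability in (i) is at most $2^MK^{Am}e^{-qm}\le K^{-m}$.

Fix a value $w$ that is not rare. Let $\mathcal A$ be the set of typical segments with $f(z,w)>(\log K)^{2Nm}$, and let $\nu$ be any distribution on $\mathcal A$. Hölder's inequality gives

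$$(\log K)^{2Nm}<\mathbb E_\nu f(z,w)\le e^m\,\|\mathbb E_\nu L_z\|_{L^q(\mathbb P_0)}.\tag{9}$$

Expand the $q$-th power using independent segments $z_1,\dots,z_q\sim\nu$. For one sample at instance $\tau$, the quantity $\mathbb E_{\mathbf g}\prod_l\varphi(\tilde y-\mathbf g^T\mathbf h_{l,\tau})$ is the density of $\mathcal N(\mathbf 0,\sigma^2\mathbf I+\boldsymbol\Gamma_\tau)$ at $(\tilde y,\dots,\tilde y)$. Here $\boldsymbol\Gamma_\tau$ is the Gram matrix of the vectors $\mathbf h_{l,\tau}$. This density is at most $(2\pi)^{-q/2}\det(\sigma^2\mathbf I+\boldsymbol\Gamma_\tau)^{-1/2}$. By Schur complements,

$$\det(\sigma^2\mathbf I+\boldsymbol\Gamma_\tau)\ge\prod_{l=1}^q\Big(\sigma^2+\operatorname{dist}\big(\mathbf h_{l,\tau},\operatorname{span}\{\mathbf h_{l',\tau}:l'<l\}\big)^2\Big).$$

Integrating over $z_q,z_{q-1},\dots,z_1$ in this order yields

$$\|\mathbb E_\nu L_z\|_{L^q(\mathbb P_0)}\le\sup_{(V_\tau)}\ \mathbb E_\nu\prod_\tau\bigg(\frac{Y^2}{\sigma^2+\operatorname{dist}(\mathbf h_\tau,V_\tau)^2}\bigg)^{N/2},\tag{10}$$

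where the $V_\tau$ range over subspaces of dimension at most $q$.

The product in (10) is always at most $K^{Am}$. It is at most $(2\log K)^{Nm}$ if all squared distances are at least $3u/4$. Since $e^{-m}(\log K)^{2Nm}>(2\log K)^{Nm}+1$, (9) and (10) give subspaces with

$$\nu\big[\operatorname{dist}(\mathbf h_\tau,V_\tau)^2<3u/4\ \text{ for some }\tau\big]\ge K^{-Am}.$$

Set the coordinates in $S_{\rm ref}$ to zero, in both $\mathbf h_\tau$ and $V_\tau$. Distances do not increase, and $\mathbf h_\tau$ becomes the indicator of $S_\tau\setminus S_{\rm ref}$. On the event above, Lemma 7 applies to this set. Its sets have size at most $K^{1-\epsilon}$. By the pigeonhole principle, one set $H$ captures a $\nu$-fraction at least $1/\Lambda$ of $\mathcal A$, where $\Lambda=mK^{Am}e^{O(u)}$.

Apply this repeatedly, with $\nu$ uniform on the segments not yet captured. All of $\mathcal A$ is captured after at most $1+\Lambda\log|\mathcal A|$ steps. Since $\log|\mathcal A|\le mK$ and $u\ge\log K$, this number is $K^{Am}e^{O(u)}$. ∎

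Below, $W$ is the tracker's state at the end of a block, for a given state at its beginning. The family $\mathcal H$ then depends only on these two states. We call the block *informative* if the realized value of $f$ exceeds $(\log K)^{2Nm}$.

### Part 4) Proof of (a)

Choose the constants in the following order:

- $C\ge1$ with $2e^{-C}\le\zeta/4$, then $c=1/(2+8C)$ and $a=c/1024$;
- $\gamma_1$ with $\max(\gamma,0)<\gamma_1<\gamma^\star$, and $n,p$ as in Part 2;
- $\epsilon=\frac13\min(\gamma_1-\gamma,\,1-\theta)$ and $\delta=a\epsilon/(8Ap)$.

Let $t_0=\lfloor\delta n/2\rfloor$, $m_j=\lceil\delta t_j\rceil$ and $t_{j+1}=t_j+m_j$. Let $T$ be the first $t_j$ that is at least $Cs$. Then $T\le C_\zeta s$ with $C_\zeta=2C$, and there are $O(\log K)$ blocks $(t_j,t_{j+1}]$.

Apply Lemma 8 to block $j$ with $S_{\rm ref}=S_0$, $u=ct_j$ and $C'=2/c$. Its hypothesis holds because $M/m_j=O(K^{1-3\epsilon})$. The resulting family $\mathcal H_j$ has at most $K^{2A\delta t_j}$ members. On the initial interval $(0,t_0]$ we take $u=t_0$ and use only the bound $f_{\rm init}\le K^{At_0}$.

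Let $\mathcal R$ be the event that all of the following hold:

- $\Delta_\tau\ge c\tau$ for $t_0\le\tau\le T$, and $\Delta_T\ge(1-\zeta/4)s$;
- all the events $\mathcal T$ occur;
- no block ends in a rare state.

The complement of $\mathcal R$ is negligible, by (4), Gaussian tails and Lemma 8(i). Every element of $S_\tau\setminus S_0$ has arrived by instance $\tau$. So on $\mathcal R$, if block $j$ is informative, then

$$\text{some }H\in\mathcal H_j\text{ contains at least }at_j\text{ of the first }t_{j+1}\text{ arrivals.}\tag{11}$$

*Blocks with $t_{j+1}\le n$.* Their number is bounded, and $t_j=\Omega(n)$ for each. The family $\mathcal H_j$ is determined by $\mathcal D$, and $2A\delta t_j\le\epsilon at_j/(2p)$. By Corollary 6, the probability that (11) holds for one of them tends to zero.

*Blocks with $t_{j+1}>n$.* Let $\mathbb Q$ be the law under which the path follows (A2) while the tracker receives data from $\mathbb P_0$ in every interval. Under $\mathbb Q$, the states are independent of the path. By the definition of $f$, for every path $z$ and sequence $\mathbf w$ of states at $t_0,\dots,t_{j+1}$,

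$$\mathbb P[z,\ \mathbf w,\ \text{all events }\mathcal T\text{ up to }t_{j+1}]=\mathbb Q[z,\mathbf w]\;f_{\rm init}\prod_{i\le j}f_i.\tag{12}$$

Suppose $j$ is the first informative block. Here $t_j\ge n/2$, so $t_0\le\delta t_j$. The factor multiplying $\mathbb Q$ in (12) is at most

$$K^{At_0}(\log K)^{2Nt_j}K^{Am_j}\le K^{(2A\delta+o(1))t_j}.$$

By (3), the event (11) has $\mathbb Q$-probability at most $K^{(2A\delta-a\epsilon+o(1))t_j}$. Since $4A\delta\le a\epsilon/2$, the probability that $\mathcal R$ holds and $j$ is the first informative block is at most $K^{-a\epsilon t_j/3}$. The sum over $j$ is negligible.

*Conclusion.* With probability tending to one, $\mathcal R$ holds and no block is informative. On this event, the factor in (12) at instance $T$ is at most

$$K^{At_0}(\log K)^{2NT}=K^{o(s)}.$$

If also $\mathcal E^{(T)}\le(1-\zeta)s$, the set of Lemma 4 contains at least $\zeta s/2$ elements of $S_T$, and hence at least $\zeta s/4$ arrivals. This set is determined by the final state and has size at most $K^{1-\epsilon}$. By (3), this has $\mathbb Q$-probability $K^{-\Omega(s)}$. Multiplying by $K^{o(s)}$ proves (a). ∎

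### Part 5) Proof of (b)

Put $\epsilon=\frac13\min(\theta-\gamma,\,1-\theta)$, and choose constants $\eta,\delta>0$ with

$$2\eta+2A\delta<\epsilon\min(1/1024,\ \zeta/2).\tag{13}$$

Use blocks of length $m=\lceil\delta s\rceil$, and apply Lemma 8 with $S_{\rm ref}=\emptyset$, $u=s$ and $C'=1$. Every segment is then typical. Group the blocks into epochs of equal length $T=O(s)$, with $e^{-T/s}\le\eta/2$.

Call an epoch *good* if all its events $\mathcal T$ occur, none of its blocks is informative or ends in a rare state, and its first and last supports share at most $\eta s$ channels. Let $\mu_i(S,w)$ be the probability that the first $i$ epochs are good and end with support $S$ and state $w$. Let $\pi$ be the uniform law on supports. We claim that

$$\mu_i(S,w)\le K^{2\eta s}\,\pi(S)\,\lambda_i(w)\tag{14}$$

for some measure $\lambda_i$ of mass at most one.

For $i=0$ this is the cold start. For the next epoch, fix the initial support $S$ and the overlap $k\le\eta s$. By symmetry, the final support $S'$ is uniform among at least $\binom{K-s}{s-k}\ge(K/2s)^{s-k}$ sets. Since $\binom Ks\le(eK/s)^s$, the transition probability from $S$ to $S'$ is at most $(2e)^sK^{\eta s}\pi(S')$.

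Let $Q(w'\mid w)$ be the state transition law over an epoch under $\mathbb P_0$. The factorization used in (12) gives

$$\mu_{i+1}(S',w')\le(2e)^sK^{\eta s}(\log K)^{2NT}\,\pi(S')\sum_{S,w}\mu_i(S,w)\,Q(w'\mid w),$$

which proves (14).

For $|H|\le K^{1-\epsilon}$, a uniform support satisfies

$$\pi\big[|S\cap H|\ge k\big]\le2^sK^{-\epsilon k}.\tag{15}$$

Suppose the first $i$ epochs are good, and consider the first informative block of the next epoch. Exclude the negligible events that $\mathcal T$ fails or a state is rare. By (14) and the factorization, the joint law of path and states up to the end of this block is at most $K^{(2\eta+A\delta+o(1))s}$ times a product measure. In that measure every $S_\tau$ is uniform.

The segment must be captured by one of $K^{(A\delta+o(1))s}$ sets determined by the states. By (15), the probability of this is at most

$$K^{(2\eta+2A\delta-\epsilon/1024+o(1))s},$$

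which is negligible by (13). An overlap above $\eta s$ is negligible by (4). Hence all epochs that meet $[0,K^\alpha]$ are good, except with negligible probability.

Finally fix $t\le K^\alpha$. Use the bound $f\le K^{Am}$ for the incomplete block ending at $t$. On the good event, the law of $(S_t,W^{(t)})$ is at most $K^{(2\eta+A\delta+o(1))s}$ times a product measure with first factor $\pi$. By Lemma 4 and (15), the probability that the good event occurs and $\mathcal E^{(t)}\le(1-\zeta)s$ is at most

$$K^{(2\eta+A\delta-\epsilon\zeta/2+o(1))s}.$$

This is negligible by (13). ∎

### Part 6) Proof of (c)

Choose $\max(\gamma,0)<\gamma_1<\gamma^\star$ and take $T=n=\lfloor K^{\gamma_1}\rfloor$. Let $H=\{k\notin S_0:\hat x_k^{(n)}\ge1/2\}$, replaced by the empty set if it has more than $2n$ elements.

If $\mathcal E^{(n)}\le K^\gamma\le n/16$, then thresholding at $1/2$ misclassifies at most $n/4$ channels, so no replacement occurs. By (4), $\Delta_n\ge3n/4$ except with negligible probability. Then $H$ contains at least $n/2$ arrivals. By Corollary 6, the probability of this tends to zero. ∎
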